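# The price of a large item universe in private frequent itemset mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhaskar, Laxman, Smith and Thakurta showed how to report the $K$ most frequent $\ell$-itemsets in $n$ transactions over $m$ items with $\epsilon$-differential privacy and error $O(K\ell\ln m/\epsilon n)$. They asked whether the dependence on $m$ can be removed. We determine how much of it must remain when transactions have at most $t$ items, the universe is large and the list is long.

Fix $\ell\ge2$ and $0<\alpha<1$. Let $\epsilon\le1$, let $t$ be large, and suppose that $\ln m\ge t^{\ell-1}\ln t$ and $m^\alpha\le K\le\frac12\binom m\ell$. For $t\ln m/\epsilon\le n\le m^{t^{1-\alpha}}$, the optimal error is $\Theta(t\ln m/\epsilon n)$. Algorithms that see only the frequencies of itemsets of size at most $\ell$, as both of theirs do, are strictly weaker. Once $\epsilon n\ge m^{4\ell}$, the optimal error in that class is $\Theta(t\ln t\ln m/\epsilon n)$. For $\epsilon n\ge m^{4\ell t}$, the extra factor $\ln t$ is necessary for every algorithm. The new lower bounds come from extremal hypergraph theory and exceed what the standard packing argument can give. The matching algorithms are not computationally efficient.

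## 1. INTRODUCTION

In frequent itemset mining (FIM), the input is a collection of $n$ transactions, each a subset of a universe of $m$ items. The task is to find the $K$ itemsets of size $\ell$ that lie in the most transactions. Bhaskar et al. [2] gave two $\epsilon$-differentially private algorithms for it. Both may misplace itemsets whose frequency is within $O(K\ell\ln m/\epsilon n)$ of the $K$-th largest. Their paper ends by asking for guarantees that do not depend on the size of the universe.

The question matters most when items are objects such as search queries or web addresses. The universe is then huge, while a single transaction is short. If transactions have at most $t$ items, each supports at most $k=\binom t\ell$ itemsets. This restriction already appears in [2], in a comparison with algorithms for search logs. Under it, adding Laplace noise to every frequency gives error $O(k\ell\ln m/\epsilon n)$ for all $K$. A standard packing argument shows that long lists require error $\Omega(t\ln m/\epsilon n)$.

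So $\ln m$ cannot be removed, but these bounds leave its coefficient anywhere between $t$ and about $t^\ell$. We find that the coefficient depends on whether the algorithm looks at individual transactions, and on how many transactions there are.

### 1.1 Contributions

Table 1 summarizes the results. Corollary 1 is the formal statement.

| Algorithms | Size of the data set | Optimal error $\times\ \epsilon n$ |
|---|---|---|
| all | $t\ln m/\epsilon\le n\le m^{t^{1-\alpha}}$ | $\Theta(t\ln m)$ |
| frequency-based | $\epsilon n\ge m^{4\ell}$ | $\Theta(t\ln t\ln m)$ |
| all | $\epsilon n\ge m^{4\ell t}$ | $\Theta(t\ln t\ln m)$ |

*Table 1: Pure $\epsilon$-differential privacy with $\epsilon\le1$, for fixed $\ell\ge2$ and $0<\alpha<1$, large $t$, $\ln m\ge t^{\ell-1}\ln t$ and $m^\alpha\le K\le\frac12\binom m\ell$.*

**How far the error can be reduced.** If $n\le m^{t^{1-\alpha}}$, we release the frequencies of *all* $\ell$-itemsets with maximum error
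$$O\Big(\frac\ell\alpha\cdot\frac{t\ln m+k\ln(4k)}{\epsilon n}\Big)$$
(Theorem 1). Neither $K$ nor $k$ multiplies $\ln m$.

**The limit of frequency-based mining.** Call an algorithm frequency-based if it uses the data only through the frequencies of itemsets of size at most $\ell$. This covers both algorithms of [2]. It also covers adding arbitrarily correlated, data-independent noise to the frequencies and post-processing the result. Under the conditions of Table 1, every such algorithm loses a factor $\ln t$, even if it reports only the list of itemsets (Theorem 2). Thus the frequencies determine the correct answer, yet they are not enough to approximate it optimally under privacy.

**Dependence on the number of transactions.** When $\epsilon n$ is a large enough power of the number of possible transactions, the same lower bound holds for all algorithms (Theorem 3). Measured in counts, the optimal error is therefore flat over a long range of $n$ and then rises by a factor $\ln t$.

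**Techniques.** For the lower bound, we study the gradient of a smoothed log-likelihood with respect to the itemset counts. Privacy bounds its sum over small complete $\ell$-partite hypergraphs. By the Kővári–Sós–Turán argument [16, 9], its large entries must then be rare. This limits how quickly the tail of the error can decay, and each of about $\ln t$ scales contributes $t\ln K$ to the error.

For the upper bound, we calibrate the noise only to the transactions that are present. A likelihood envelope, as used by Fitzsimons [10], then enforces privacy against all other transactions. A counting lemma shows that this costs little accuracy.

Section 2 gives the privacy model. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 treats other counting queries, Section 6 discusses earlier work, and Section 7 concludes.

## 2. DIFFERENTIAL PRIVACY

Throughout, $2\le\ell\le t\le m$, $k=\binom t\ell$ and $0<\epsilon\le1$. A *transaction* is a possibly empty set of at most $t$ items. There are at most $N=(m+1)^t$ transactions. A *data set* $x$ is a multiset of $n$ transactions. (An algorithm for ordered data can be run on a random ordering.) The distance $d(x,x')$ is the number of replacements needed to turn $x$ into $x'$.

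**DEFINITION 1 ([8]).** *An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(x)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(x')\in\mathcal O]$ for every event $\mathcal O$ whenever $d(x,x')\le1$.*

Applying the definition repeatedly gives a factor $e^{\epsilon d(x,x')}$ for arbitrary pairs.

The *count* of an itemset is the number of transactions containing it, and its *frequency* is the count divided by $n$. Let $v_T$ be the 0/1 vector, indexed by $\ell$-itemsets $I$, that indicates $I\subseteq T$. The vector of counts is $c(x)=\sum_{T\in x}v_T$. We write $u_+=\max(u,0)$.

**DEFINITION 2.** *An algorithm is* frequency-based *if it has the same output distribution on any two data sets that agree on the counts of all itemsets of size at most $\ell$.*

## 3. PRIVATE FIM ALGORITHMS

We use the utility criterion of [2]. Let $f_K$ be the $K$-th largest frequency of an $\ell$-itemset.

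**DEFINITION 3 ([2]).** *An algorithm that lists $K$ itemsets of size $\ell$ with estimated frequencies is $(\rho,\gamma,\eta)$-useful if, on every input, the following hold together with probability at least $1-\rho$.*

1. *Every listed itemset has frequency at least $f_K-\gamma$.*
2. *Every $\ell$-itemset of frequency above $f_K+\gamma$ is listed.*
3. *Every estimate is within $\eta$ of the true frequency.*

By the *error* of an algorithm we mean $\max(\gamma,\eta)$ at $\rho=1/3$. Given estimates of all frequencies to within $\eta$, listing the $K$ largest achieves $\gamma=2\eta$. It therefore suffices to estimate $c(x)$ in the maximum norm.

### 3.1 The noise distribution

Let
$$\Lambda=\ln N+k\ln(4k).$$
Given a parameter $\nu\in[1,\Lambda]$, set
$$r=\frac{1024\Lambda}\epsilon,\qquad \lambda=\frac\epsilon{128k},\qquad Q=e\sqrt{\Lambda/\nu},\qquad \Gamma_0=r\Big(3+\frac{\ln k}{\ln Q}\Big).$$
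Let $V$ be the even convex function with $V(0)=0$ and
$$V'(u)=\lambda\,Q^{(u-2r)_+/r}\qquad(u>0).$$
The noise vector $\xi$ has density $p(\xi)\propto\exp(-\sum_IV(\xi_I))$. Each coordinate looks like Laplace noise near zero and has a much thinner tail.

The quantity $s(u)=V'(|u|+r)$ bounds the slope of $V$ within distance $r$ of $u$. For a family $\mathcal T$ of transactions, define
$$G_{\mathcal T}(\xi)=\max_{T\in\mathcal T}\sum_{I\subseteq T}s(\xi_I),\qquad \mathcal C_{\mathcal T}=\operatorname{conv}\{v_T-v_{T'}:T,T'\in\mathcal T\cup\{\emptyset\}\}.$$

**LEMMA 1.** *If $|\mathcal T|\le e^{\nu-1}$, then $\mathbb E\,e^{2G_{\mathcal T}(\xi)}\le e^{\epsilon/32}$. Moreover, with probability at least $1/2$, both $G_{\mathcal T}(\xi)\le\epsilon/16$ and $\|\xi\|_\infty\le\Gamma_0$.*

PROOF. For $0\le\theta<1$, convexity gives $(1-\theta)V(u)\ge V((1-\theta)u)$. A change of variables then yields
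$$\mathbb E\,e^{\theta V(\xi_I)}\le1/(1-\theta).\tag{1}$$

For $|u|\le r$ we have $s(u)=\lambda$. For $|u|>r$ we have $s(u)\le QV'(|u|)$ and $V(u)\ge rV'(|u|)/\ln Q$. The last inequality is immediate for $|u|\le2r$. Beyond that it follows from $V(u)=2\lambda r+r(V'(|u|)-\lambda)/\ln Q$. Since $Q\ln Q\le Q^2/e=e\Lambda/\nu$, we obtain
$$s(u)\le\lambda+\frac\epsilon{128\nu}V_*(u),\qquad\text{where } V_*(u)=\tfrac12V(u)\mathbf 1[|u|>r].$$

As $V(r)=\lambda r=8\Lambda/k\ge8\ln(4k)$, inequality (1) gives
$$\mathbb E\,e^{V_*(\xi_I)}\le1+e^{-\lambda r/4}\,\mathbb E\,e^{3V(\xi_I)/4}\le1+1/k.$$
Hence $\Xi=\max_{T\in\mathcal T}\sum_{I\subseteq T}V_*(\xi_I)$ satisfies $\mathbb E\,e^\Xi\le e|\mathcal T|\le e^\nu$. We have $2G_{\mathcal T}\le\epsilon/64+\epsilon\Xi/(64\nu)$, so Jensen's inequality proves the first claim.

It follows that $\mathbb E\,G_{\mathcal T}\le\epsilon/64$, and so $\Pr[G_{\mathcal T}>\epsilon/16]\le1/4$. Finally, $V(\Gamma_0)\ge rV'(\Gamma_0-r)=r\lambda k=8\Lambda$. There are at most $e^\Lambda$ coordinates, so (1) with $\theta=1/2$ gives $\Pr[\|\xi\|_\infty>\Gamma_0]\le2e^{-3\Lambda}\le1/4$. □

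The next lemma uses the Prékopa–Leindler inequality [11]. It states that if $0<\theta<1$ and nonnegative measurable functions satisfy $h((1-\theta)y+\theta y')\ge f(y)^{1-\theta}g(y')^\theta$ for all $y,y'$, then $\int h\ge(\int f)^{1-\theta}(\int g)^\theta$.

**LEMMA 2.** *If $|\mathcal T|\le e^{\nu-1}$ and $R\ge1$, then $\int\max_{u\in R\mathcal C_{\mathcal T}}p(y+u)\,dy\le e^{\epsilon R/32}$.*

PROOF. Write $h_R$ for the integrand. For $u\in\mathcal C_{\mathcal T}$ we have $\|u\|_\infty\le1\le r$, and so
$$p(y+u)\le p(y)\exp\Big(\sum_I|u_I|s(y_I)\Big)\le p(y)e^{2G_{\mathcal T}(y)}.$$
Lemma 1 gives $\int h_1\le e^{\epsilon/32}$. For $R>1$, put $\theta=1/R$. Since $p$ is log-concave, $h_1((1-\theta)y+\theta y')\ge p(y)^{1-\theta}h_R(y')^\theta$. Therefore $\int h_1\ge(\int h_R)^{1/R}$. □

### 3.2 The algorithms

Both algorithms define functions $W_{x,R}$ for integers $R\ge0$. They output a vector $y$ with density proportional to
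$$W_x(y)=\sup_{R\ge0}\ e^{-\epsilon R/2}\,W_{x,R}(y).$$
Let $p^\circ(\xi)=p(\xi)\mathbf 1[\|\xi\|_\infty\le\Gamma_0]$. In a subscript of $G$ or $\mathcal C$, a data set stands for its family of distinct transactions.

> **Algorithm 1 (transaction-based).** Take $\nu=1+\ln\min(n,N)$ and
> $$W_{x,R}(y)=\max_{x':\,d(x,x')\le R}\ p^\circ(y-c(x'))\cdot\mathbf 1\big[G_{x'}(y-c(x'))\le\epsilon/16\big].$$

> **Algorithm 2 (frequency-based).** Take $\nu=\Lambda$, let $\mathcal T$ consist of all transactions, and take
> $$W_{x,R}(y)=\max_{u\in R\mathcal C_{\mathcal T}}p^\circ(y-c(x)+u).$$

Lemma 5 below shows that $0<\int W_x<\infty$.

#### 3.2.1 Privacy analysis

**LEMMA 3.** *Both algorithms are $\epsilon$-differentially private.*

PROOF. Let $d(x,x')=1$. Then $W_{x,R}\le W_{x',R+1}$. For Algorithm 1 this is the triangle inequality. For Algorithm 2 it holds because $c(x')-c(x)\in\mathcal C_{\mathcal T}$. Thus $W_x\le e^{\epsilon/2}W_{x'}$, and symmetrically. The normalizing constants are then also within a factor $e^{\epsilon/2}$ of each other. □

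#### 3.2.2 Utility analysis

We must control what happens when arbitrary transactions are inserted. The next lemma shows that, after rounding, their combined effect has few possible values.

**LEMMA 4.** *Let $j\ge1$ be an integer. Let $\mathcal F$ be the set of nonnegative integer vectors $a$ such that $a\le j\bar v$ coordinatewise for some convex combination $\bar v$ of the vectors $v_T$. Then $|\mathcal F|\le(8^kN)^{2j}$.*

PROOF. Write each $a\in\mathcal F$ as a word of length $jk$. List the itemsets in a fixed order, repeating $I$ exactly $a_I$ times, and pad with blanks. Let $\pi_i(a)$ be the probability that a uniformly random word of $\mathcal F$ agrees with $a$ at position $i$, given that it agrees at all earlier positions. Then $\prod_i\pi_i(a)=1/|\mathcal F|$.

Fix $a$ and draw $j$ independent transactions from the distribution defining $\bar v$. Call a position *covered* if its letter is blank or is contained in a drawn transaction. Every itemset $I$ in the word has $\bar v_I\ge1/j$, so each position is covered with probability at least $1/2$. Take the expectation of the sum of $\ln(1/\pi_i(a))$ over the uncovered positions. This shows that some draw has a covered set $J$ with
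$$\prod_{i\notin J}\pi_i(a)\ge|\mathcal F|^{-1/2}.\tag{2}$$

Label $a$ by this draw, the set $J$, and the letters at $J$. Given the draw, those letters form a sorted sequence of length at most $jk$ over at most $jk+1$ symbols. So there are at most $N^j2^{jk}4^{jk}$ labels.

Now fix a label and generate a word from left to right. At positions in $J$, copy the letter from the label. Elsewhere, sample the next letter of a uniform word of $\mathcal F$ conditioned on the current prefix, and abort if no word has that prefix. By (2), each word carrying this label is generated with probability at least $|\mathcal F|^{-1/2}$. Hence at most $|\mathcal F|^{1/2}$ words share a label, and $|\mathcal F|\le(8^kN)^j|\mathcal F|^{1/2}$. □

**LEMMA 5.** *For both algorithms, $\int W_{x,0}\ge1/2$, and $\int W_{x,R}\le e^{\epsilon R/8}$ for all $R\ge0$.*

PROOF. The first claim is Lemma 1. The second is trivial for $R=0$, and for Algorithm 2 it follows from Lemma 2.

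Consider Algorithm 1 with $R\ge1$. Let $d(x,x')\le R$ and write $c(x')=c(x)-u+h$. Here $u$ sums $v_T$ over the removed transactions and $h$ sums it over the inserted ones. Note that $u\in R\mathcal C_x$. Round $h$ down to $\tilde h=r\lfloor h/r\rfloor$, so that $0\le h_I-\tilde h_I\le\min(h_I,r)$.

Suppose that $\xi=y-c(x')$ passes the test $G_{x'}(\xi)\le\epsilon/16$. The inserted transactions belong to $x'$, so
$$\sum_I\big[V(\xi_I+h_I-\tilde h_I)-V(\xi_I)\big]\le\sum_Ih_Is(\xi_I)\le\epsilon R/16.$$
That is, $p(\xi)\le e^{\epsilon R/16}p(y-c(x)+u-\tilde h)$. Consequently
$$W_{x,R}(y)\le e^{\epsilon R/16}\sum_{\tilde h}\ \max_{u\in R\mathcal C_x}p(y-c(x)-\tilde h+u).$$

Each term of the sum has integral at most $e^{\epsilon R/32}$ by Lemma 2. If $R<r$, the only possible $\tilde h$ is zero. Otherwise apply Lemma 4 with $j=\lceil R/r\rceil\le2R/r$. The number of possible $\tilde h$ is at most
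$$\exp\big(4(R/r)(\ln N+k\ln8)\big)\le e^{6\Lambda R/r}\le e^{\epsilon R/64}.\tag{3}$$
Finally, $\frac1{16}+\frac1{32}+\frac1{64}<\frac18$. □

**THEOREM 1.** *For every $K\le\binom m\ell$ and $\rho\in(0,1)$, Algorithms 1 and 2 give $\epsilon$-differentially private, $(\rho,2\eta,\eta)$-useful algorithms with*
$$\eta=O\Big(\frac1{\epsilon n}\Big[\Lambda\Big(1+\frac{\ln k}{\ln(e\Lambda/\nu)}\Big)+\ln\frac1\rho\Big]\Big).$$
*The implied constant is absolute. In particular:*

*(a) if $0<\alpha<1$ and $n\le m^{t^{1-\alpha}}$, Algorithm 1 has error $O(\ell\Lambda/\alpha\epsilon n)$;*

*(b) for every $n$, the frequency-based Algorithm 2 has error $O(\Lambda\ln(ek)/\epsilon n)$.*

PROOF. Privacy is Lemma 3. The function $W_{x,R}$ is nondecreasing in $R$ and vanishes where $\|y-c(x)\|_\infty>\Gamma_0+R$. Let $R_0=\lceil8/\epsilon\rceil$, and group the values of $R$ into blocks $(jR_0,(j+1)R_0]$. For an integer $J\ge1$, Lemma 5 bounds the mass of $W_x$ on the region $\|y-c(x)\|_\infty>\Gamma_0+JR_0$ by
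$$\sum_{j\ge J}e^{-\epsilon jR_0/2}\,e^{\epsilon(j+1)R_0/8}\le\sum_{j\ge J}e^{-2j}\le2e^{-2J}.$$
The total mass is at least $1/2$. Taking $J=\lceil\ln(4/\rho)\rceil$ gives the stated $\eta$.

For (a), note that $\nu\le2t^{1-\alpha}\ln(m+1)$. Hence $e\Lambda/\nu\ge t^\alpha$, while $\ln k\le\ell\ln t$. For (b), substitute $\nu=\Lambda$. □

## 4. LOWER BOUNDS

In this section $\ell$ is fixed, and $c,C$ denote positive constants that depend only on $\ell$. In Sections 4.1–4.3 we assume, for a sufficiently large $C$, that
$$t\ge C,\qquad t^C\le K\le\tfrac12\tbinom m\ell.\tag{4}$$
Set
$$q=\lfloor K^{1/\ell}/\ell\rfloor,\qquad L=\ln q,\qquad w=\min(t,L),\qquad b=tw.$$
By (4), $w$ is as large a constant as we need, and $q$ exceeds any fixed power of $t$ that we need.

Take disjoint sets $P_1,\dots,P_\ell$ of $q$ items each. We regard $\Omega=P_1\times\dots\times P_\ell$ as a family of $D=q^\ell$ itemsets. A *box* is a nonempty product $B=A_1\times\dots\times A_\ell\subseteq\Omega$ with $\sum_i|A_i|\le t$ and $|B|\le b$. Single itemsets of $\Omega$ are boxes.

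### 4.1 Functions with small box sums

The following lemma applies the counting argument of Kővári, Sós and Turán [16] and Erdős [9] to the level sets of a function.

**LEMMA 6.** *Let $g:\Omega\to\mathbb R$ satisfy $|\sum_{I\in B}g_I|\le1$ for every box $B$. Put $c_0=2^{-\ell-2}$. For every $\tau\ge\ell/(c_0b)$, the fraction of $I\in\Omega$ with $|g_I|>\tau$ is at most $2\exp(-c_0L\min(t\tau,1))$.*

PROOF. Let $\beta=\lfloor t/2\rfloor$. Let $a$ be the least positive integer such that $d=a^{\ell-1}$ satisfies $d\beta\tau\ge1$. Then
$$d\le\max\big(1,\ 2^{\ell+1}/(t\tau)\big)\le w/(2\ell).$$
Products of shape $a\times\dots\times a\times\beta$ are therefore boxes, and $H=\{I:g_I>\tau\}$ contains none of them. Let $\zeta=|H|/D$.

Sample $a$ items independently and uniformly from each of $P_1,\dots,P_{\ell-1}$. Call $v\in P_\ell$ *good* if it extends all $d$ resulting tuples to members of $H$. Let $\zeta_v$ be the fraction of $P_1\times\dots\times P_{\ell-1}$ that $v$ extends to members of $H$. Passing from one sample to $a$ samples in one part raises the probability of being good, conditioned on the other parts, to the power $a$. So $\ell-1$ applications of Jensen's inequality show that $v$ is good with probability at least $\zeta_v^d$. By convexity, the expected number of good $v$ is at least $q\zeta^d$.

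If no item is sampled twice, fewer than $\beta$ items are good. A repetition has probability at most $\ell a^2/q$. Thus
$$q\zeta^d\le\beta+\ell a^2\le t^2\le\sqrt q,$$
and $\zeta\le e^{-L/(2d)}\le\exp(-c_0L\min(t\tau,1))$. The same argument applies to $-g$. □

### 4.2 A thresholding problem

For $S\subseteq\Omega$, let $\sigma_I=-1$ if $I\in S$ and $\sigma_I=1$ otherwise. If $S$ is a guess at the set of positive coordinates of a vector $z$, then $\max_I\sigma_Iz_I$ measures its worst mistake.

**LEMMA 7.** *Let $\kappa=2^\ell+1$. Suppose that for each $z\in\mathbb Z^\Omega$ with $\|z\|_\infty\le2D$ we have a distribution $P(\cdot\mid z)$ on subsets of $\Omega$, such that*

*(i) $P(S\mid z)\le e^\kappa P(S\mid z')$ whenever $z-z'=\pm\mathbf 1_B$ for a box $B$;*

*(ii) for every $z$, we have $\max_I\sigma_Iz_I\le\Gamma$ with probability at least $1/2$.*

*Then $\Gamma\ge c\,tL\ln w$.*

PROOF. *Step 1: a distribution with a light error tail.* Let $\pi(z)\propto e^{-\|z\|_1/b}$ be a probability distribution on $\mathbb Z^\Omega$. Put $P(S\mid z)=0$ when $\|z\|_\infty>2D$, and define
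$$a_S(z)=\pi(z)\cdot e^{-(\max_I\sigma_Iz_I-\Gamma)_+}\cdot\max\big\{P(S\mid z)e^{-(\|z\|_\infty-D)_+},\ e^{-D}\big\}.$$

Shifting $z$ by $\pm\mathbf 1_B$ changes the logarithm of each of the first two factors by at most 1. It changes the logarithm of the third by at most $\kappa+1$. This follows from (i) if both points have norm at most $2D$. Otherwise both have norm at least $2D$, and the third factor equals $e^{-D}$ at both. So everywhere on $\mathbb Z^\Omega$,
$$|\ln a_S(z+\mathbf 1_B)-\ln a_S(z)|\le\kappa+3.\tag{5}$$

For each $z$, the third factor sums over $S$ to at most $1+(2/e)^D\le2$. By (ii), the total weight of all pairs $(z,S)$ is at least
$$\tfrac12\pi(\|z\|_\infty\le D)\ge\tfrac12(1-2De^{-D/b})\ge\tfrac14.$$
Draw $(Z,S)$ with probability proportional to $a_S(z)$. Then, for all $z$ and all $v\ge0$,
$$\Pr[Z=z]\le8\pi(z),\qquad\Pr[\max_I\sigma_IZ_I>\Gamma+v]\le8e^{-v}.\tag{6}$$

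*Step 2: smoothing.* Obtain $Y$ from $Z$ by adding independent Gaussian noise of variance $b$ to each coordinate. The joint density of $(Y,S)$ is
$$\phi_S(y)\propto\sum_za_S(z)e^{-\|y-z\|_2^2/(2b)}.$$
We claim that for every box $B$ and every $y$,
$$\Big|\sum_{I\in B}\partial_I\ln\phi_S(y)\Big|\le\kappa+4.\tag{7}$$

Split the sum over $z$ into lines $\{z_0+j\mathbf 1_B:j\in\mathbb Z\}$. It suffices to prove the bound for the contribution of one line. As $y$ moves in direction $\mathbf 1_B$, this contribution is a constant times $\sum_jm_j$, where
$$m_j=a_S(z_0+j\mathbf 1_B)\,e^{-\theta(j-u)^2/2},\qquad\theta=\frac{|B|}b\le1,\qquad u=\frac{\langle y-z_0,\mathbf 1_B\rangle}{|B|}.$$
Its logarithmic derivative in $u$ is $\theta\,\mathbb E[j-u]$, where $j$ is drawn with weights $m_j$. By (5) and Jensen's inequality,
$$1=\mathbb E[m_{j\mp1}/m_j]\ge\exp\big(-\kappa-3-\tfrac12\pm\theta\,\mathbb E[j-u]\big).$$
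This proves (7).

*Step 3: a differential inequality.* Let $I$ be uniform in $\Omega$ and independent of $(Y,S)$. Define
$$X=\sigma_IY_I,\qquad g=\frac{\partial_I\ln\phi_S(Y)}{\kappa+4},\qquad F(u)=\Pr[X>u]=e^{-\psi(u)}.$$
The variable $X$ has a continuous positive density. Integrating $\partial_I\phi_S$ over the half-space $\sigma_Iy_I>u$ gives
$$-F'(u)\le(\kappa+4)\,\mathbb E\big[|g|\,\mathbf 1[X>u]\big].$$

By (7), $|g|\le1$, and Lemma 6 applies for every value of $(Y,S)$. For $\tau\ge\ell/(c_0b)$ we therefore have
$$\mathbb E\big[|g|\,\mathbf 1[X>u]\big]\le\tau F(u)+\int_\tau^\infty\Pr[|g|>v]\,dv\le\tau F(u)+\frac{2e^{-c_0Lt\tau}}{c_0Lt}+2e^{-c_0L}.$$
Suppose that $\psi(u)\le c_0L/2$, and choose $\tau=\ell/(c_0b)+\psi(u)/(c_0Lt)$. The second term is at most $CF(u)/b$, since $Lt\ge b$. So is the third, since $e^{c_0L/2}\ge t^2\ge b$ by (4). Dividing by $F(u)$, we get
$$\psi'(u)\le\frac C{tL}\Big(\frac Lw+\psi(u)\Big)\qquad\text{whenever }\psi(u)\le c_0L/2.\tag{8}$$

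*Step 4: integration.* Define $u_0<u_1$ by $\psi(u_0)=1$ and $\psi(u_1)=c_0L/2$. Since $L/w\ge1$, inequality (8) gives
$$u_1-u_0\ge\frac{tL}C\ln\frac{L/w+c_0L/2}{L/w+1}\ge\frac{tL}C\ln\frac{c_0w}4.$$

The first bound in (6) implies $F(-Cb)\ge1/2$, so $u_0\ge-Cb\ge-CtL$. The second, with the Gaussian tail bound, gives
$$F(\Gamma+L+\sqrt{2bL})\le9e^{-L}<e^{-c_0L/2},$$
so $u_1\le\Gamma+3tL$. Hence $\Gamma\ge c\,tL\ln w-CtL$. As $w$ is large, the lemma follows. □

### 4.3 From thresholding to itemset mining

Let $M_0$ be a smallest set of items that has at least $2K$ subsets of size $\ell$. Then $K^{1/\ell}\le|M_0|\le CK^{1/\ell}$, and we choose $P_1,\dots,P_\ell$ inside $M_0$. Put $\mu=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$.

Say that a data set *encodes* $z\in\mathbb Z^\Omega$ if its transactions lie in $M_0$ and there is a number $n_0$ such that

- each $I\in\Omega$ has count $n_0+\mu z_I$, and
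- every other $\ell$-subset of $M_0$ has count $n_0$.

Since $D<K$, such a data set has $f_K=n_0/n$. Suppose that a list satisfies conditions 1 and 2 of Definition 3, and let $S$ be its intersection with $\Omega$. Then
$$\max_I\sigma_Iz_I\le\gamma n/\mu.\tag{9}$$

We use formal integer combinations of transactions and extend counts to them linearly. For a box $B=A_1\times\dots\times A_\ell$, let
$$\Delta_B=\sum_{J\subseteq\{1,\dots,\ell\}}(-1)^{\ell-|J|}\Big[\bigcup_{i\in J}A_i\Big].$$
By inclusion–exclusion, an itemset of size at most $\ell$ has count 1 in $\Delta_B$ if it belongs to $B$, and count 0 otherwise. This includes the empty itemset, so adding $\Delta_B$ preserves the number of transactions. We write $\Delta_I$ for $\Delta_{\{I\}}$.

**THEOREM 2.** *Assume (4) and $\epsilon n\ge CK^3$. Every frequency-based, $\epsilon$-differentially private, $(1/3,\gamma,\eta)$-useful algorithm satisfies*
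$$\gamma\ge c\,\frac{t\ln K\cdot\ln\min(t,\ln K)}{\epsilon n},\tag{10}$$
*whatever the value of $\eta$.*

PROOF. Call a transaction *short* if it has at most $\ell$ items. There are at most $CK$ short subsets of $M_0$, including the empty one. Let $x^0$ contain $\mu K^2$ copies of each, padded with further empty transactions to size $n$. For $\|z\|_\infty\le2D$, put
$$x_z=x^0+\mu\sum_{I\in\Omega}z_I\Delta_I.$$
Each multiplicity changes by at most $2\mu D^2\le\mu K^2/2$. So $x_z$ is a data set, and it encodes $z$. Let $P(\cdot\mid z)$ be the distribution of $S$ on input $x_z$. By (9), condition (ii) of Lemma 7 holds with $\Gamma=\gamma n/\mu$.

For condition (i), observe that a transaction $T$ has the same counts, on all itemsets of size at most $\ell$, as the combination of short transactions
$$\sum_{I\subseteq T,\ |I|\le\ell}\ \sum_{J\subseteq I}(-1)^{|I|-|J|}[J].$$
Its coefficients have absolute value at most $(t+1)^\ell$.

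Write $\Delta_B=\Delta^+-\Delta^-$, where each part consists of $2^{\ell-1}$ transactions. Let $\Delta^\circ$ be the result of rewriting $\Delta^-$ with short transactions as above. Since $2^\ell(t+1)^\ell\le K^2/2$, both
$$x=x_z+\mu(\Delta^--\Delta^\circ)\qquad\text{and}\qquad x'=x_z+\mu(\Delta^+-\Delta^\circ)$$
are data sets of size $n$. The algorithm is frequency-based, so it treats $x$ as it treats $x_z$, and $x'$ as it treats $x_{z+\mathbf 1_B}$. Since $d(x,x')\le2^{\ell-1}\mu$, privacy gives (i).

Lemma 7 yields $\gamma n/\mu\ge c\,tL\ln w$. Together with $L\ge(\ln K)/(2\ell)$, this proves (10). □

When $n$ is large enough, we can hide which transactions produced the counts. This removes the restriction on the algorithm.

**THEOREM 3.** *Assume (4) and $\epsilon n\ge K^{4t}$. Then every $\epsilon$-differentially private, $(1/3,\gamma,\eta)$-useful algorithm satisfies (10).*

PROOF. The number $H=K^t$ bounds both the number of transactions in $M_0$ and the number of boxes. Let $x^0$ contain $\mu H^2$ copies of every nonempty transaction in $M_0$, padded with empty ones to size $n$. For each box $B$, draw an independent integer $\omega_B$ with probability proportional to $e^{-|\omega_B|}$. Define
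$$x(z,\omega)=x^0+\mu\sum_{I\in\Omega}z_I\Delta_I+\mu\sum_B\omega_B\Big(\Delta_B-\sum_{I\in B}\Delta_I\Big).$$
Turn this into a data set by clipping the multiplicity of each nonempty transaction to $[0,2\mu H^2]$ and adjusting the number of empty ones. This is possible because $n\ge2\mu H^3$. Let $P(\cdot\mid z)$ be the distribution of $S$ on this random input.

We have $\mathbb E|\omega_B|\le1$, so $\sum_B|\omega_B|\le6H$ with probability at least $5/6$. In that case every multiplicity differs from its value in $x^0$ by at most $\mu(2D^2+6H(1+b))\le\mu H^2$. No clipping occurs, and the data set encodes $z$. Since $\frac56\cdot\frac23\ge\frac12$, condition (ii) holds with $\Gamma=\gamma n/\mu$.

Let $\omega'$ be $\omega$ with $\omega_B$ increased by one. Then
$$x(z+\mathbf 1_B,\omega')=x(z,\omega)+\mu\Delta_B.$$
After clipping, these two inputs are at distance at most $2^\ell\mu$. The probabilities of $\omega$ and $\omega'$ differ by a factor of at most $e$. Summing over $\omega$ gives (i), and Lemma 7 applies as before. □

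### 4.4 The optimal error

For completeness we include the standard packing bound, in the style of [14].

**LEMMA 8.** *If $K>k$, $m\ge t^2$ and $\epsilon n\ge t\ln m$, every $\epsilon$-differentially private algorithm has error at least $(t\ln m-4)/(4\epsilon n)$.*

PROOF. Let $j=\lfloor2n\max(\gamma,\eta)\rfloor+1$. It suffices to show that $\epsilon j\ge\frac t2\ln m-1$, which is clear if $j>n$.

Otherwise, for each $t$-set $T$, consider $j$ copies of $T$ padded with empty transactions. Here $f_K=0$. With probability at least $2/3$, the union of the listed itemsets with estimated count above $j/2$ is exactly $T$. These events are disjoint for different $T$. On the data set of empty transactions, each has probability at least $\frac23e^{-\epsilon j}$. Hence $e^{\epsilon j}\ge\frac23\binom mt\ge\frac23m^{t/2}$. □

**COROLLARY 1.** *Fix $\ell\ge2$ and $0<\alpha<1$. Let $t$ be sufficiently large, $\epsilon\le1$, $\ln m\ge t^{\ell-1}\ln t$ and $m^\alpha\le K\le\frac12\binom m\ell$. Then the three bounds of Table 1 hold, with constants depending only on $\ell$ and $\alpha$. The first holds for every $K$ with $k<K\le\binom m\ell$.*

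PROOF. The assumption on $m$ gives $\Lambda=O(t\ln m)$, so Theorem 1 provides all the upper bounds. Lemma 8 is the lower bound in the first row. For the other rows, (4) holds, $\ln K\ge t$ and $\alpha\ln m\le\ln K\le\ell\ln m$. Theorems 2 and 3 then give the lower bounds. □

**Why packing does not suffice.** A packing argument looks for more than $e^{\epsilon R}$ data sets, all within distance $R$ of one data set, that require different answers. By (3), the inserted and removed parts of such data sets have at most $e^{\epsilon R/32}$ pairs of roundings. Two data sets with the same pair have all counts within $2r$ of each other. So for every $n$, this argument stops at error $O(\Lambda/\epsilon n)$. Under the conditions of Corollary 1, Theorem 3 exceeds that by a factor of order $\ln t$.

## 5. GENERAL COUNTING QUERIES

Section 3 does not use the structure of itemsets. Consider any family of counting queries on at most $N$ possible records, including a null record, in which each record satisfies at most $k$ queries. After discarding the queries that no record satisfies, at most $kN\le e^\Lambda$ remain. Theorem 1 and its proof then apply unchanged.

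In particular, fix $\alpha>0$ and suppose that $\ln(en)\le k^{-\alpha}\ln N$. Then, with probability at least $2/3$, all the queries are answered with maximum error $O((\ln N+k\ln(4k))/\epsilon)$ in counts. The queries can also be ranked to that accuracy.

## 6. RELATED WORK

**Private itemset mining and selection.** The problem and its utility criterion come from Bhaskar et al. [2]. Zeng, Naughton and Cai [19] identified long transactions as a source of hardness and proposed truncating them. Bafna and Ullman [1] and Steinke and Ullman [18] proved lower bounds for top-$K$ selection when a record may support any set of candidates. The bound on transaction length excludes their instances. Integrating by parts against a prior, as in Lemma 7, is familiar from fingerprinting arguments such as [18]. Under $(\epsilon,\delta)$-privacy, thresholding can remove the dependence on the universe [15, 7].

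**Query release under pure privacy.** Hardt and Talwar [14], Nikolov [17], and Chen, Sridharan and Steurer [5] give bounds for Euclidean error, whereas Definition 3 calls for maximum error. Fitzsimons [10] and Zou [20] recently obtained the square-root rate in maximum error for general workloads. In our notation, that bound is $O(\sqrt{t\ell/\epsilon n}\,\ln m)$, which decays more slowly in $n$ than Theorem 1.

The distance-penalized envelope in Section 3.2, and the grouping of radii at scale $1/\epsilon$, are taken from [10]. A related extension principle is due to Borgs et al. [4]. The sampling step in Lemma 4 follows Maurey's empirical method. Our additions are the test $G_{x'}$, which examines only the transactions present, and the rounding and counting argument that makes this test sufficient.

**Bounded noise.** Dagan and Kur [6] design independent noise by bounding the derivative of its potential in terms of the potential itself, as we do in Lemma 1. They also show that unimodal bounded independent noise is suboptimal for $(\epsilon,\delta)$-privacy when $\delta$ is very small. In their setting, a mechanism that does not add independent noise avoids the loss [12]. Lemma 6 is what prevents correlated noise from avoiding the loss for itemsets.

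**Oblivious mechanisms.** Mechanisms that depend only on the true answers are often called oblivious [13]. For linear queries on data sets of unbounded size, Bhaskara et al. [3] use averaging to reduce to data-independent noise. The proof of Theorem 3 is a finite form of that idea. Corollary 1 shows that no such reduction can preserve maximum error up to a constant when $n$ is polynomial in the number of queries.

## 7. CONCLUSIONS

For fixed $\ell$, large universes and long lists, the factor $K$ in the error bound of Bhaskar et al. can be reduced to the transaction length $t$ on data sets of moderate size, and no further. Algorithms that work from frequencies alone can reach only $t\ln t$. On very large data sets, the same is true of all algorithms.

Three questions remain open. We have not determined how the error passes from one regime to the other between $n=m^{t^{1-\alpha}}$ and $n=m^{4\ell t}/\epsilon$. We do not claim that the additive term $k\ln(4k)$ is optimal, and it matters for smaller universes. Finally, Algorithm 1 maximizes over all data sets, and we do not know whether an efficient algorithm can match its accuracy.
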